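# Polynomial-Time Cost Sharing under Connection Control with 2-Budget Balance and Logarithmic Social Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to share the cost of connecting the $n$ nodes of a weighted undirected graph to a source when each node can misreport its valuation and cut its adjacent edges. The known truthful and budget-balanced mechanism for this problem computes minimum Steiner trees and comes with no welfare guarantee. For integer weights, we give a deterministic polynomial-time mechanism under which no coalition can make all its members better off by misreporting valuations and cutting edges. Its charges cover the selected tree and total at most twice the minimum cost of connecting the selected nodes. Its social cost is at most $2H_n$ times the optimum, where $H_n$ is the $n$-th harmonic number. A logarithmic ratio is known to be necessary. In exponential time, both factors of 2 become 1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no truthful, feasible and cost-covering polynomial-time mechanism has ratio $(1+\delta)H_n$, for some constant $\delta>0$.

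## 1 Introduction

Agents who obtain a service through a common network must divide its cost. When they are also the nodes of the network, each of them can misstate what the service is worth to it and can refuse the use of its edges. Zhang, Zhang, Gu and Zhao [1] introduced a model with both behaviors. They proved that a truthful and feasible mechanism cannot be both efficient and budget balanced, and they proposed one mechanism for each goal.

Their budget-balanced mechanism, the repeated selection mechanism (RSM), leaves three issues open. It optimizes minimum Steiner tree costs over all subsets of nodes. Its welfare loss is not analyzed. Finally, it balances the budget against its own network, which we show can cost $\Omega(\log n/\log\log n)$ times more than necessary.

The main obstacle is computation. If an approximation algorithm replaces exact optimization, a node may cut an edge to steer the algorithm toward a tree that it prefers. Even a node outside the chosen tree may change who is selected before it, and so change its own later price.

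We overcome this by separating two decisions. A *test* says whether some nodes can be connected at the current price, and deleting edges never turns its answer from no to yes. The tree is then the first edge set, in a fixed order, that passes the test. A node outside this tree cannot displace it by cutting edges. We obtain a polynomial-time test from a moat-growing process by proving that its unspent money is monotone in the graph and that its minimal passing edge sets are affordable trees.

Our main result (Theorem 5) is a polynomial-time mechanism for integer weights that is weakly group truthful in valuations and edges together, 2-budget balanced, and $2H_n$-approximate for the social cost. To our knowledge, the best published ratio for a polynomial-time Steiner tree mechanism with constant budget balance is $O(\log^2 n)$, even when edges cannot be cut. Our mechanism may run a surplus. An exponential-time version has no surplus and builds a minimum Steiner tree (Corollary 1). We do not obtain exact budget balance in polynomial time.

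## 2 Related Work

Most work on private valuations takes the graph as fixed. Building on Moulin and Shenker [4], Jain and Vazirani [5] gave a polynomial-time, group-strategyproof and 2-budget-balanced Steiner tree mechanism. Roughgarden and Sundararajan [6] introduced the social cost ratio. They showed that it is $\Theta(\log^2 n)$ for this mechanism and $\Omega(\log^2 n)$ for every Moulin mechanism with constant budget balance.

Mehta, Roughgarden and Sundararajan [7] developed the wider class of acyclic mechanisms, which are weakly group strategyproof. The egalitarian mechanisms of Bleischwitz, Monien and Schoppmann [8] repeatedly serve a set of least average added cost. They are budget balanced and $2H_n$-approximate for subadditive costs, but this requires exact optimization. Our rising common price comes from [8] and RSM, and our harmonic-sum analysis follows [6, 8]. Our exponential-time version is essentially an egalitarian mechanism with tie-breaking suited to edge cutting. Georgiou and Swamy [9] obtained ratio $O(\log n)$ in polynomial time with charges that cover the cost, without requiring an upper bound on the charges.

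Edge cutting has also been studied with public budgets [2] and with private costs on directed acyclic graphs [3]. Approximation often destroys truthfulness [15], and it does so here as well.

**Example 1.** A node $u$ of valuation 0 is joined to $s$, $a$ and $b$ by edges of weight 3. The edges $(s,a)$ and $(a,b)$ have weight 5, and $a,b$ have valuation 10. Run RSM with the usual 2-approximation for Steiner tree, which expands a minimum spanning tree of the metric closure into shortest paths. It connects $\{a,b\}$ by the two direct edges, and $a$ pays 5. If $a$ cuts both direct edges, the heuristic returns the star of weight 9, and $a$ pays 4.5.

Our test uses the prize-collecting growth process of Goemans and Williamson [12], and our cost estimates adapt their packing and degree arguments. Ahmadi et al. [13] compare two runs of this process when zero-cost edges are added at the root. Gholami et al. [14] extend such comparisons and, like us, keep the root active. They also improve the prize-collecting factor 2. We do not know whether their algorithm yields a test with the properties we need.

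## 3 The Model

We use the model of [1]. The graph is $G=\langle V\cup\{s\},E\rangle$, with source $s$, $n=|V|$, and public weights $c_e\ge0$. The type of $i\in V$ is $(e_i,v_i)$, where $e_i$ is its set of adjacent edges and $v_i\ge 0$ is its valuation. It reports $(e_i',v_i')$ with $e_i'\subseteq e_i$ and $v_i'\ge0$. The source offers all its edges.

Let $E'$ be the set of edges offered by both endpoints. For $S\subseteq V$, let $C(S)$ be the minimum weight of a tree in $E'$ containing $S\cup\{s\}$, or $\infty$ if there is none. Sums over sets are written as $c(F)$ and $v'(S)$, and $H_k=\sum_{j=1}^k1/j$.

**Definition 1.** A *mechanism* maps the reports to a set $g\subseteq V$ of selected nodes, a set $f\subseteq E'$ connecting $g$ to $s$, and cost shares $x_i$, with $x_i=0$ for $i\notin g$. The utility of $i$ is $v_i-x_i$ if $i\in g$, and 0 otherwise.

As in [1], mechanisms are deterministic, and $f$ may pass through unselected nodes. The first two properties bound each share. Feasibility gives a truthful node non-negative utility, which is individual rationality.

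**Definition 2.** A mechanism satisfies **feasibility** if always $x_i\le v_i'$, and **positiveness** if always $x_i\ge0$.

The incentive property covers both kinds of manipulation at once.

**Definition 3.** A mechanism satisfies **weak group truthfulness** if, for every nonempty $K\subseteq V$ and all reports of the other nodes, no joint report of $K$ gives every member a strictly higher utility than the truthful report of $K$. The case $|K|=1$ is **truthfulness**.

A node should also not profit from having more expensive edges.

**Definition 4.** A mechanism satisfies **utility monotonicity** if raising the weight of an edge adjacent to a truthful node never raises that node's utility.

We compare the total charge with both the selected network and the best one.

**Definition 5.** A mechanism satisfies **$\beta$-budget balance** if always $c(f)\le\sum_i x_i\le\beta\,C(g)$.

Since $C(g)\le c(f)$, 1-budget balance implies the budget balance of [1], namely $\sum_ix_i=c(f)$. It also forces $f$ to have minimum weight.

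Social welfare admits no multiplicative approximation [1], so we use the measure of [6].

**Definition 6.** The *social cost* of an outcome is $c(f)+v'(V\setminus g)$. A mechanism is **$\alpha$-approximate** if this is always at most $\alpha\min_{O\subseteq V}\big(C(O)+v'(V\setminus O)\big)$.

## 4 Impossibility Results

Say that a mechanism *covers its cost* if always $\sum_ix_i\ge c(f)$. Join $s$ to one node by an edge of weight 1, and join that node to all the others by edges of weight 0. Every nonempty set then costs 1, so this is an excludable public good and the following known bound applies.

**Proposition 1** (Dobzinski et al. [10]; see [11, footnote 2] for cost covering). *On an excludable public good, every truthful, feasible and positive mechanism that covers its cost has social cost ratio $\Omega(\log n)$.*

We will reach the ratio $H_n$ in exponential time. In polynomial time, a further constant factor must be lost. The proof combines the random valuations technique of [10] with the hardness of Steiner tree.

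**Proposition 2.** *There is $\delta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time mechanism for integer weights is truthful, feasible, cost covering and $(1+\delta)H_n$-approximate.*

*Proof.* By [16] and the PCP theorem [17], the following is NP-hard for some rational $\eta\in(0,1)$. Given a complete graph on $n_0$ nodes with weights in $\{1,2\}$, terminals $r,t_1,\dots,t_k$ and an integer $W$, distinguish a minimum Steiner tree weight of at most $W$ ("yes") from one of at least $(1+\eta)W$ ("no"). We may assume that $k\le W\le2k$ and that $n_0$ is large.

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer and $(1+\eta/3)(1-\varepsilon)^2/(1+\varepsilon)>1+\eta/4$. Put
$$L=n_0^{1/\varepsilon},\qquad m=L/\varepsilon^4,\qquad Y=2k+W,\qquad \lambda=2+(1+\eta)W/k,\qquad a=(1-\varepsilon)\lambda/m .$$
Join a new source to $r$ with weight $2k$. Attach a group of $m$ leaves to each $t_j$ with weight 0. Then $k\lambda\ge(1+\eta/3)Y$ and $H_n\le(1+\varepsilon)H_L+O(1)$. The original nodes have valuation 0. Each leaf independently has valuation $a\xi$, where $\xi\in\{1,\dots,L\}$ and $\Pr[\xi\ge z]=1/z$ for $z=1,\dots,L$. Thus $\mathbb E\xi=H_L$ and $\mathbb E\xi^2\le2L$. All reports are truthful.

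In a yes-instance, the optimal social cost is always at most $Y$.

Consider a no-instance. Any missing terminal can be added to a tree at cost at most 2. So reaching $\ell\ge1$ groups costs at least $2k+(1+\eta)W-2(k-\ell)\ge\lambda\ell$. Let $I_j$ indicate that a leaf of group $j$ is selected. Let $U_j$ be $aL$ times the number of its leaves with $\xi=L$. Then $U_j$ has mean $(1-\varepsilon)\lambda$ and standard deviation at most $\varepsilon^2\lambda$.

Fix a leaf and all other valuations. If the leaf is selected at some valuation in the support, let $az$ be the smallest such valuation. By feasibility and truthfulness, it is selected and pays at most $az$ whenever $\xi\ge z$. Its expected payment is therefore at most $a=aL\Pr[\xi=L]$. In every case, its expected payment is at most $aL$ times the probability that it is selected with $\xi=L$. Cost covering gives
$$\lambda\,\mathbb E\sum_jI_j\le\sum_j\mathbb E[I_jU_j]\le(1-\varepsilon)\lambda\,\mathbb E\sum_jI_j+k\varepsilon^2\lambda ,$$
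so $\mathbb E\sum_jI_j\le\varepsilon k$. The total valuation of a group has mean $(1-\varepsilon)\lambda H_L$ and standard deviation at most $\lambda$. Hence the expected valuation of the groups with $I_j=0$ is at least
$$k\lambda\big((1-\varepsilon)^2H_L-1\big)\ge(1+\eta/4)H_nY .$$

Take $\delta=\eta/8$. In a yes-instance, the mechanism's social cost never exceeds $(1+\delta)H_nY$. In a no-instance, it exceeds this value with probability at least $1/\mathrm{poly}(n)$, since the social cost is polynomially bounded. Polynomially many samples distinguish the two cases. ∎

We next show why Definition 5 refers to the minimum cost. Each stage of RSM selects a set of least average connection cost, with earlier selected nodes merged into the source. The average must be affordable and no smaller than the previous one. Our construction is in the spirit of the online lower bound of [18].

**Proposition 3.** *There are graphs on which RSM selects $V$ and charges $\Omega(\log n/\log\log n)\cdot C(V)$.*

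*Proof.* Take the points $0,1,\dots,2^d$ with $s=0$, and put $\mu=9d$. For $0\le h\le d$, join consecutive multiples of $2^h$ by an edge of *level* $h$, *length* $2^h$ and weight $w_h=(2d-h)2^h$. A point $y>0$ has *height* $h$ if $2^h$ is the largest power of two dividing it. Attach $\mu^h-1$ leaves to such a point with weight 0. All valuations are very large. Then $n\le2\mu^d$, and the level-0 edges give $C(V)\le2d\,2^d$.

Suppose that the selected nodes are all points of height above $h$ and a proper subset of those of height $h$, together with their leaves. Put $\rho_h=w_h/\mu^h$. One level-$h$ edge connects another point at average cost $\rho_h$.

Consider any edge set that connects $n_j$ new points of height $j$, for each $j\le h$. Let $\ell$ be the total length of its edges of level below $h$, and let $\ell_0$ be that of its edges of level at most $h$. A new point $y$ of height $j$ has a path to an end of the interval $[y-2^j,y+2^j]$ that stays in the interval and uses levels at most $j$. For fixed $j$, these intervals have disjoint interiors. Hence $n_h2^h\le\ell_0$, and $n_j2^j\le\ell$ for $j<h$. The weight of the edge set is at least $(2d-h)\ell_0+\ell\ge\rho_hn_h\mu^h+\ell$, while
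$$\rho_h\sum_{j<h}n_j\mu^j\le2d(2/\mu)^h\cdot2\ell(\mu/2)^{h-1}=8\ell/9 .$$
So the least average is $\rho_h$, and it is attained only by points of height $h$ with all their leaves.

Since $\rho_h$ grows as $h$ decreases, RSM selects the points by decreasing height. It charges $w_h\ge d2^h$ for each of the $2^{d-h-1}$ points of height $h<d$. The total is at least $d^22^{d-1}\ge(d/4)C(V)$. ∎

We do not claim the symmetry and ranking properties of [1], which require interchangeable nodes to have equal utilities. They are stated there for RSM, but they fail for RSM too. Join each of $i,j$ to both $s$ and $b$ with weight 1, attach a leaf to $b$ with weight 0, and let all valuations be 2. RSM charges one of $i,j$ the amount $2/3$ and the other 1.

Table 1 compares the guarantees.

| Mechanism | Edge cutting treated | Polynomial time | Total charge | Social cost ratio |
|---|---|---|---|---|
| Jain–Vazirani [5, 6] | | ✓ | 2-budget balance | $\Theta(\log^2n)$ |
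| Georgiou–Swamy [9] | | ✓ | covers the cost | $O(\log n)$ |
| Egalitarian [8] | | | 1-budget balance | $2H_n$ |
| RSM [1] | ✓ | | cost of its own network | none stated |
| Corollary 1 | ✓ | | 1-budget balance | $H_n$ |
| **Theorem 5** | ✓ | ✓ | 2-budget balance | $2H_n$ |

*Table 1. Theorem 5 assumes integer weights.*

## 5 First Witness Mechanism

This section builds a mechanism from an abstract test. A *query* $(F,Z,B,N,p)$ consists of an edge set $F$, disjoint sets $Z,N\subseteq V$, and numbers $B,p\ge0$. Informally, it asks whether $F$ can connect $Z$ and at least one node of $N$, using the money $B$ plus $p$ from each connected node of $N$. Let $N[F]$ be the set of nodes of $N$ adjacent to an edge of $F$.

**Definition 7.** For $\beta\ge1$, a **$\beta$-test** declares each query passing or failing. Its answer depends only on $V$, the query and the weights in $F$, and it satisfies the following conditions.

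- **(T1)** A passing query still passes if $F$ or $N$ is enlarged, $p$ is raised, or weights are lowered.
- **(T2)** For fixed $F,Z,B,N$, the set of passing prices is empty or has a least element.
- **(T3)** The query passes if $F$ contains a tree $T$ through $s$, $Z$ and a nonempty set $A\subseteq N$ with $\beta c(T)\le B+p|A|$.
- **(T4)** If the query passes with $F$ and with no proper subset of $F$, then $F$ is a tree through $s$ and $Z$, $N[F]\ne\emptyset$, and $c(F)\le B+p|N[F]|$.

The mechanism raises a common price until one of two purchases passes the test. It may *rebuild* the whole network with all the money collected so far, which will keep the total charge low. It may also *attach* a tree paid for by the newcomers alone, which will keep the welfare loss low.

Number all pairs of nodes in advance, and order edge sets $F$ by increasing $\sum_{e\in F}2^{\mathrm{number}(e)}$.

> **First Witness Mechanism (FWM)**
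>
> **Input:** the reports and a $\beta$-test.
>
> Start with selected set $M^0=\emptyset$, network $\mathcal E^0=\emptyset$, total charge $P^0=0$ and price $X^0=0$. For $t=1,2,\dots$:
>
> 1. Let $N^t(p)=\{i\in V\setminus M^{t-1}:v_i'\ge p\}$. The mode *rebuild* has $(Z,B)=(M^{t-1},P^{t-1})$, and the mode *attach* has $(Z,B)=(\emptyset,0)$. A *candidate* is a mode together with a set $F\subseteq E'$. It *passes at $p$* if $(F,Z,B,N^t(p),p)$ passes.
> 2. Let $X^t$ be the least $p\ge X^{t-1}$ at which some candidate passes. If there is none, put $X^t=\infty$ and stop.
> 3. The *witness* is the first candidate that passes at $X^t$, ordered by mode (rebuild first) and then by edge set. Let $F^t$ be its edge set.
> 4. Let $S^t$ be the set of nodes of $N^t(X^t)$ adjacent to $F^t$. Set $x_i=X^t$ for $i\in S^t$, $M^t=M^{t-1}\cup S^t$, and $P^t=P^{t-1}+X^t|S^t|$.
> 5. In mode rebuild, let $\mathcal E^t=F^t$. In mode attach, let $\mathcal E^t$ be a spanning tree of $\mathcal E^{t-1}\cup F^t$.
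>
> **Output:** $g=M^{t-1}$, $f=\mathcal E^{t-1}$ and $x$, where $t$ is the stopping stage.

Only the final network is built. The simplest test is the *exact test*: a query passes if $F$ contains a tree $T$ through $s$ and $Z$ with $N[T]\neq\emptyset$ and $c(T)\le B+p|N[T]|$. Conditions (T1)–(T4) with $\beta=1$ follow directly from this definition.

**Example 2.** In Example 1, change the weight of $(s,a)$ to 4 and that of $(a,b)$ to 6, and use the exact test. Stage 1 selects $a$ at price 4 with the edge $(s,a)$. Attaching $b$ would cost 6. Stage 2 instead rebuilds the network as the star of weight 9, and $b$ pays 5.

### 5.1 Properties of FWM

Fix any $\beta$-test. We first describe how to carry out a stage.

**Lemma 1.** *FWM is well defined and stops by stage $n+1$. Its price and witness can be found as follows.*

*(a) For each mode and each reported valuation $w$ of an unselected node, take the least $p\in[X^{t-1},w]$, if any, for which $(E',Z,B,N^t(w),p)$ passes. The smallest of these numbers is $X^t$. If there are none, FWM stops.*

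*(b) In the first mode in which $E'$ passes at $X^t$, start from $E'$ and scan the edges by decreasing number. Delete an edge whenever the remainder still passes. The result is $F^t$, and no proper subset of it passes.*

*Proof.* By (T1), some candidate of a mode passes exactly when $E'$ does. The least prices in (a) exist by (T1) and (T2). Each gives a passing candidate, because $N^t(w)\subseteq N^t(p)$. Conversely, suppose a candidate passes at $p\ge X^{t-1}$. Applying (T4) to a minimal passing subset shows that $N^t(p)\neq\emptyset$. The least report $w$ in this set satisfies $w\ge p$ and $N^t(w)=N^t(p)$, so (a) produces a number at most $p$.

For (b), we maintain that the current set contains $F^t$ and agrees with it on the scanned edges. If the next edge is outside $F^t$, it is deleted by (T1). If it is in $F^t$, the remainder precedes $F^t$ and therefore fails. Every proper subset of $F^t$ also precedes $F^t$. So (T4) applies to the witness, and $S^t\ne\emptyset$. ∎

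**Theorem 1.** *FWM satisfies feasibility, positiveness and individual rationality.*

*Proof.* A node selected in stage $t$ lies in $N^t(X^t)$, so $0\le x_i=X^t\le v_i'$. ∎

**Theorem 2.** *FWM satisfies weak group truthfulness and utility monotonicity.*

*Proof.* Fix a nonempty set $K$ and the reports outside it. In run 1, $K$ is truthful. In run 2, $K$ reports arbitrarily, and edges adjacent to $K$ may have larger weights. Both properties follow if some member of $K$ does not gain in run 2.

Suppose that every member gains strictly. By Theorem 1, every $i\in K$ is then selected in run 2 at a price below $v_i$. We show by induction that both runs enter every stage $t$ with the same $M^{t-1},P^{t-1},X^{t-1}$, and that $M^{t-1}\cap K=\emptyset$. This contradicts the selection of $K$ in run 2.

The claim holds for $t=1$. Assume it for $t$, and let $Y$ be the price of stage $t$ in run 2. Each $i\in K$ is still to be selected in run 2, and prices never decrease. So $Y$ is finite, $i$ pays at least $Y$ in run 2, and both $v_i$ and $v_i'$ are at least $Y$. Thus $N^t(p)$ is the same in both runs for all $p\le Y$, and it contains $K$. By (T1), every candidate that passes at such a $p$ in run 2 is also a candidate that passes at $p$ in run 1. In particular, the price $X$ of run 1 is at most $Y$.

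Let $F$ be the edge set of the witness in run 1. There are two cases.

- $F$ is adjacent to some $i\in K$. Then run 1 selects $i$ at price $X\le Y$. So $i$ does not gain, contrary to our assumption.
- $F$ is adjacent to no member of $K$. Then $F$ is available in run 2 with the same weights, and it passes at $X$. Hence $Y=X$. The candidates passing at this price in run 2 form a subset of those in run 1 and include the first of them. So the witnesses coincide, and both runs select the same set $S^t$, which avoids $K$.

This completes the induction. ∎

The remaining guarantees come from two inequalities that hold as the price rises.

**Lemma 2.** *For every stage $t$, including the stopping stage, every finite $p\in[X^{t-1},X^t]$, and every $A\subseteq N^t(p)$,*
$$p|A|\le\beta\,C(A),\tag{1}$$
$$P^{t-1}+p|A|\le\beta\,C(M^{t-1}\cup A).\tag{2}$$

*Proof.* We use induction on $t$. First let $p=X^{t-1}$. For $t=1$, both left sides vanish. For $t>1$, the sets $A$ and $S^{t-1}$ are disjoint subsets of $N^{t-1}(p)$. Apply (1) of stage $t-1$ to $A$, and apply (2) of stage $t-1$ to $A\cup S^{t-1}$. This gives both inequalities. It also settles $A=\emptyset$ for every $p$.

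Now let $p>X^{t-1}$ and $A\ne\emptyset$. If either inequality fails, it still fails with $p$ replaced by some $p'\in(X^{t-1},p)$, and $A\subseteq N^t(p')$. By (T3), $E'$ passes at $p'$, in mode attach if (1) fails and in mode rebuild if (2) fails. This contradicts $p'<X^t$. ∎

**Theorem 3.** *FWM satisfies $\beta$-budget balance.*

*Proof.* By (T4), a rebuild witness connects $M^t$ to $s$ at cost at most $P^t$. An attach witness connects $S^t$ to $s$ at cost at most $P^t-P^{t-1}$. By induction, $\mathcal E^t$ connects $M^t$ to $s$ and $c(\mathcal E^t)\le P^t$. The upper bound on the total charge is (2) at the stopping stage with $A=\emptyset$. ∎

**Theorem 4.** *FWM is $\beta H_n$-approximate. Moreover, for every $O\subseteq V$,*
$$v'(g)-c(f)\ \ge\ \sum_{i\in g}(v_i'-x_i)\ \ge\ v'(O)-\beta H_{|O|}\,C(O).\tag{3}$$

*Proof.* Put $z_i=x_i$ for $i\in g$ and $z_i=v_i'$ otherwise, so that $z_i\le v_i'$ for all $i$. List $O$ by decreasing $z_i$. Let $A$ consist of the first $k$ nodes, and let $p$ be the $k$-th value.

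If $p>0$, there is a stage with $X^{t-1}<p\le X^t$. Every node of $A$ reports at least $p$. None of them is selected before stage $t$, since it would then have $z_i<p$. Hence $A\subseteq N^t(p)$, and (1) gives $p\le\beta C(A)/k\le\beta C(O)/k$. This bound is trivial if $p=0$.

Summing over $k$, and using $z_i\le v_i'$ outside $O$, gives
$$\sum_ix_i+v'(V\setminus g)=\sum_{i\in V}z_i\le\beta H_{|O|}C(O)+v'(V\setminus O).$$
Since $c(f)\le\sum_ix_i$, the ratio follows. Subtracting both sides from $v'(V)$ gives (3). ∎

**Corollary 1.** *For arbitrary non-negative weights, FWM with the exact test satisfies weak group truthfulness, feasibility, positiveness, utility monotonicity and 1-budget balance, and it is $H_n$-approximate.*

The exact test contains the Steiner tree problem, so it is NP-hard to evaluate.

## 6 Moat Based Mechanism

We now construct a polynomial-time 2-test. Throughout this section, weights are non-negative integers. Rational weights with a publicly fixed common denominator reduce to this case by scaling.

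The test uses a variant of the growth process of [12]. It looks only at the money that the process spends. As Example 1 shows, the weight of a heuristic's tree can drop when edges are deleted. We will prove that the money spent cannot.

> **Moat process**
>
> **Input:** an edge set $F$ and budgets $b_i\in[0,\infty]$ for $i\in V$, with $b_s=0$.
>
> 1. At time 0, each $i\in V\cup\{s\}$ has radius $r_i=0$ and forms a *cluster* with *balance* $b_i$.
> 2. An edge $e=(i,j)\in F$ is *tight* if $r_i+r_j\ge c_e$. While a tight edge joins two clusters, *record* it, merge the clusters and add their balances. All merges are completed before time advances.
> 3. The cluster of $s$ is always *active* and spends nothing. Any other cluster is active exactly when its balance is positive, and it then spends its balance at rate 1. The radius of every node in an active cluster grows at rate $1/2$.
>
> **Output:** the total amount $D(F,b)\in[0,\infty]$ ever spent.

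> **Moat Based Mechanism (MBM)**
>
> Run FWM with the following *moat test*. Given $(F,Z,B,N,p)$, let $q=\lfloor n^2p\rfloor/n^2$. For $j\in N$, let $b^j$ equal $\infty$ on $Z\cup\{j\}$, equal $q$ on $N\setminus\{j\}$, and equal 0 elsewhere. The query passes if
> $$D(F,b^j)\le B+q|N|\quad\text{for some }j\in N.$$

**Example 3.** Take the graph of Example 1, with $(s,a)$ numbered first. For $N=\{a,b\}$ and $q<5$, the choices $j=a$ and $j=b$ spend $q+5$ and $q+\min\{6,10-q\}$. Both amounts exceed $2q$. At price 5, the witness $\{(s,a)\}$ selects $a$. Stage 2 rebuilds with $\{(s,a),(a,b)\}$ and selects $b$ at price 5. If $a$ cuts its two direct edges, nothing passes below price 6, so the manipulation of Example 1 no longer pays.

### 6.1 Properties of MBM

We use three elementary facts about the process. An edge *leaves* a cluster if exactly one of its endpoints lies in the cluster.

- **(F1)** After the merges at any time, the clusters are the connected components formed by the tight edges. So clusters, radii and balances do not depend on the order of simultaneous merges. The recorded edges form a forest in which every cluster is connected.
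- **(F2)** For $e\in F$, let $k_e(\tau)$ be the number of active clusters that $e$ leaves at time $\tau$. Then $\frac12\int k_e(\tau)\,d\tau\le c_e$, with equality if $e$ is recorded. Indeed, the left side is the growth of the two radii while the endpoints of $e$ lie in different clusters.
- **(F3)** The process runs independently on the components of $\langle V\cup\{s\},F\rangle$. A component without $s$ spends exactly its total budget.

An *event* is a merge or the exhaustion of a balance. There are at most $n$ merges, and each cluster is exhausted at most once, so there are $O(n)$ events.

The key step is that more edges, lower weights and larger budgets can only increase the unspent money.

**Lemma 3.** *Let $\hat F\subseteq F$, let $\hat c_e\ge c_e$ on $\hat F$, and let $\hat b\le b$ be finite budgets. Let $\hat D$ and $D$ be the amounts spent on $(\hat F,\hat c,\hat b)$ and $(F,c,b)$. Then $\hat b(V)-\hat D\le b(V)-D$.*

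*Proof.* Run the two processes on a common clock, and write $\hat\sigma$ and $\sigma$ for their balances. We claim that at all times:

1. $\hat r_i\le r_i$ for every node $i$;
2. each cluster $\hat K$ of the first process lies inside a cluster $K$ of the second;
3. $\sum_{\hat K\subseteq K}\hat\sigma(\hat K)\le\sigma(K)$ for every cluster $K$.

Claim 1 implies claim 2 by (F1), since an edge tight in the first process is then tight in the second. All three claims hold at time 0. Suppose they hold at the start of an interval between consecutive events of either process.

If $\hat K\subseteq K$ is active, then either $s\in K$ or $\sigma(K)\ge\hat\sigma(\hat K)>0$. So $K$ is active, and claim 1 persists through the interval. For claim 3, there are three cases.

- If $s\in K$, the right side is constant and the left side does not increase.
- If $s\notin K$ and some $\hat K\subseteq K$ is active, the right side falls at rate 1 and the left side falls at rate at least 1.
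- Otherwise the left side is 0.

At the end of the interval, claim 1 holds by continuity, so claim 2 holds after the merges. Claim 3 for a merged cluster is the sum of the inequalities for its parts.

Since the budgets are finite, nothing is spent after the last event. Summing claim 3 over all $K$ at that time proves the lemma. ∎

The proof uses the fact that the cluster of $s$ keeps growing. Otherwise an extra edge could bring a node to the source earlier and stop its radius, violating claim 1.

**Lemma 4.** *The moat test satisfies (T1) and (T2).*

*Proof.* First observe that if a run spends less than $\Lambda$ in total, then no cluster containing a node of budget at least $\Lambda$ is exhausted. The clusters, radii and spending of such a run are therefore unchanged if budgets $\infty$ are replaced by $\Lambda$, or conversely.

Suppose a query with data $\hat F,\hat c,\hat N$ and rounded price $\hat q$ passes through $j\in\hat N$. Let $F,c,N,q$ result from the changes allowed in (T1). Use the same $j$, and in both runs replace $\infty$ by some finite $\Lambda>B+q|N|$. Lemma 3 gives
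$$D\le\hat D+q(|N|-1)-\hat q(|\hat N|-1)\le B+\hat q+q(|N|-1)\le B+q|N|.$$
This is below $\Lambda$, so the bound also holds with infinite budgets. This proves (T1). Condition (T2) holds because the answer depends on $p$ only through the non-negative integer $\lfloor n^2p\rfloor$. ∎

**Lemma 5.** *The moat test satisfies (T3) with $\beta=2$.*

*Proof.* Let $T$ and $A$ be as in (T3), choose $j\in A$, and run the process on $(F,b^j)$. Clusters disjoint from $T$ spend only the budgets of nodes outside $T$. Together they spend at most $q|N\setminus A|$.

Let $k(\tau)\le n$ count the active clusters that meet $T$ and do not contain $s$. When $k(\tau)\ge1$, each of these clusters, and also the cluster of $s$, is left by an edge of $T$. Summing (F2) over $T$ gives $\frac12\int_{k\ge1}(k+1)\,d\tau\le c(T)$. Since $k\le\frac n{n+1}(k+1)$,
$$D(F,b^j)\le2c(T)-\frac{2c(T)}{n+1}+q|N\setminus A| .$$
If $c(T)=0$, the query passes. Otherwise $c(T)\ge1$, and
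$$2c(T)\le B+p|A|\le B+q|A|+\frac1n\le B+q|A|+\frac{2c(T)}{n+1}.$$
Combining the two bounds gives $D(F,b^j)\le B+q|N|$. ∎

**Lemma 6.** *The moat test satisfies (T4).*

*Proof.* Let $F$ be a minimal passing set that passes through $j$, and run the process on $(F,b^j)$. Deleting the unrecorded edges leaves the run unchanged. So every edge of $F$ is recorded, and $F$ is a forest.

By (F3), a component without $s$ contains no infinite budget, and deleting its edges does not change $D$. Hence $F$ is a single tree through $s$, $Z$ and $j$. In particular, $N[F]\ne\emptyset$. Each node of $N\setminus N[F]$ is isolated and spends $q$. So the amount $D_F$ spent inside the tree satisfies
$$D_F\le B+q|N[F]|\le B+p|N[F]| .$$
It remains to prove that $c(F)\le D_F$.

We claim that no inactive cluster $K$ is ever left by exactly one edge $e$ of $F$. Suppose otherwise. The runs on $F$ and $F\setminus\{e\}$ agree until $e$ becomes tight, and $K$ remains inactive until then. Merging $K$ into the cluster at the other end of $e$ changes neither that cluster's balance nor whether it contains $s$. No other edge leaves $K$, so the two runs continue to agree outside $K$. In the run without $e$, the cluster $K$ spends nothing more. Thus both runs spend the same amount, which contradicts the minimality of $F$.

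At time $\tau$, let $k(\tau)$ count the active clusters in the tree other than the cluster of $s$. By (F1), contracting the clusters turns $F$ into a tree, so $\sum_K(\deg K-2)=-2$. Inactive clusters have degree at least 2 by the claim. The degrees of the $k(\tau)+1$ active clusters therefore sum to at most $2k(\tau)$. Since every edge is recorded, (F2) gives
$$c(F)=\frac12\int\sum_{K\text{ active}}\deg K\,d\tau\le\int k(\tau)\,d\tau=D_F .\qquad∎$$

We can now state the main result.

**Theorem 5.** *For non-negative integer weights, MBM satisfies weak group truthfulness with respect to valuations and edge cutting, feasibility, positiveness, individual rationality and utility monotonicity. For all reports,*
$$c(f)\le\sum_ix_i\le2\,C(g)\qquad\text{and}\qquad\sum_{i\in g}(v_i'-x_i)\ge\max_{O\subseteq V}\big(v'(O)-2H_{|O|}C(O)\big),$$
*and MBM is $2H_n$-approximate. For rational reported valuations, it runs in time polynomial in the binary length of the input.*

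*Proof.* By Lemmas 4–6, the moat test is a 2-test. Theorems 1–4 give everything except the running time.

The moat process has $O(n)$ events. The time to the next event is a finite balance, or once or twice a slack $c_e-r_i-r_j$. Radii advance by half of that time. So a common denominator, initially $n^2$, at most doubles at each event, and all numbers have polynomial length. If a cluster without $s$ is still active after the last event, then $D=\infty$. A query requires at most $n$ runs of the process.

By induction, every finite $X^t$ and every $P^t$ is a multiple of $1/n^2$. By (T1), each of the at most $2n$ prices in Lemma 1(a) can be found by binary search over the multiples of $1/n^2$ in $[X^{t-1},w]$. Lemma 1(b) uses at most $|E'|+2$ further queries. There are at most $n+1$ stages. ∎

## 7 Conclusions

We have shown that, for integer weights, a polynomial-time mechanism can resist both false valuations and edge cutting while attaining 2-budget balance and a social cost ratio of the optimal logarithmic order. The construction reduces the design problem to finding a monotone test. A $\beta$-test with $\beta<2$ whose answers and least passing prices are computable in polynomial time would improve both factors.

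Two questions remain open. The first is the best constant in front of $H_n$ in polynomial time, which lies between $1+\delta$ and 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second is whether a polynomial-time mechanism can keep truthfulness and a logarithmic ratio while charging exactly the cost of its own network.
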